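# A POLYNOMIAL LOWER BOUND FOR STATIC SUPER-REPLICATION OF UP-AND-OUT CALLS IN HESTON'S MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A static super-hedge of a barrier option costs more than the option itself. We study how fast this premium can shrink for an up-and-out call in Heston's model with Feller's condition and correlation $|\rho|<1$. The hedge instruments are a bond and calls expiring no later than the barrier option. Unless the correlation and the cost of carry both vanish, every super-hedge with at most $N$ maturities and total position at most $e^N$ has a premium of at least $cN^{-\gamma}$, however many strikes it uses. Conversely, for fixed model parameters, $N$ calls of total position at most $e^N$ achieve a premium of at most $CN^{-\gamma'}$. The positive exponents $\gamma,\gamma'$ are not determined explicitly. In the excluded case, put-call symmetry gives a premium of order at most $e^{-N}$ with four calls.

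**Key Words.** *Static Hedging, Barrier Options, Heston Model, Lower Bounds, Exponential Sums.*

**AMS subject classification.** *91G20, 90C34, 41A17*

**1. Introduction.** The seller of an up-and-out call can protect herself with a portfolio of standard calls, bought once and sold when the barrier is hit. If this portfolio is to cover her liability in every state of the market, it costs at least the fair value of the option. We call the difference the *premium*. More hedge instruments allow a smaller premium, and this paper asks at what rate.

In one-factor models a single maturity can suffice. Carr, Ellis and Gupta [4] replicate barrier options by put-call symmetry. Carr and Chou [3] allow a cost of carry in the Black-Scholes model, and Carr and Nadtochiy [6] treat time-homogeneous diffusions. Put-call symmetry survives under stochastic volatility if correlation and carry are zero, see Carr and Lee [5].

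A second family of hedges uses many maturities. It goes back to Derman, Ergener and Kani [9] and to Andersen, Andreasen and Eliezer [2], and Fink [12] adapted it numerically to stochastic volatility. Akahori, Barsotti and Imamura [1] construct convergent hedges for a class of uniformly elliptic diffusions, but with a continuum of claims on the whole state vector.

Giese and Maruhn [13] and Maruhn and Sachs [18] compute the cheapest super-hedge from a given list of calls. In the Heston example of [18], ten calls with three maturities cost 1.80% of the spot, against a fair value of 1.60%. Such figures suggest that a few more maturities might make the premium negligible. To our knowledge, no bounds on the rate have been published for this model.

We show that the rate is polynomial. Assume Feller's condition and $|\rho|<1$, and suppose that correlation and carry are not both zero. Then $N$ maturities up to that of the barrier option, arbitrarily many strikes, and a total position of up to $e^N$ leave a premium of at least $cN^{-\gamma}$ (Theorem 3.6). The bound also applies to the robust problem of [18, Definition 3.1]. For fixed parameters it is optimal up to the value of the exponent, since $N$ calls within the same position limit achieve $CN^{-\gamma'}$ (Theorem 4.2).

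The lower bound rests on a transform of the portfolio in strike and maturity. At a fixed strike frequency, each variance level $y$ at the barrier selects one maturity frequency, proportional to $y$. A small premium forces the modulus of the transform to be nearly proportional to $1/y$. But the transform is an exponential sum with one term per maturity, and such a sum cannot decay like $1/y$ over a long range.

Section 2 states the problem and collects estimates for standard options. Section 3 proves the lower bound, and Section 4 constructs the portfolios for the upper bound.

**Notation.** We write $a\wedge b=\min\{a,b\}$. The letters $c,C$ denote positive constants which depend only on the model and the contract and may change from line to line. For uniformly parabolic equations we use Harnack's inequality and the Schauder estimates up to a flat boundary [17]. With $\|\cdot\|_\infty$ the maximum on $[-1,1]$, a polynomial $P$ of degree $n$ satisfies Markov's inequality $\|P'\|_\infty\le n^2\|P\|_\infty$ and Chebyshev's bound $|P(x)|\le(2x)^n\|P\|_\infty$ for $x\ge1$. By Jackson's theorem, a function on $[-1,1]$ with Lipschitz constant $A$ is within $CA/n$ of such a polynomial. These three facts can be found in [10].

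**2. Static Hedges in Heston's Model.** We first define the premium and recall the symmetric case. Afterwards we derive the properties of standard options on which both bounds rely.

**2.1. Description of the Problem.** The following setting is used throughout.

ASSUMPTION 2.1. *Under the pricing measure $Q$,*
$$dS_t=\mu S_t\,dt+\sqrt{Y_t}\,S_t\,dW^1_t,\qquad dY_t=\kappa(\theta-Y_t)\,dt+\xi\sqrt{Y_t}\,dW^2_t,$$
*where $\kappa,\theta,\xi,Y_0>0$, $2\kappa\theta\ge\xi^2$, and the Brownian motions have correlation $\rho\in(-1,1)$. The carry $\mu$ is the interest rate $r$ minus the dividend yield. The barrier is normalized to $1$, and $S_0,K\in(0,1)$. The option pays $C_{uo}=(S_T-K)^+1_{\{\tau>T\}}$, where $\tau=\inf\{t:S_t=1\}$.*

With $X=\log S$, the process $(X,Y)$ has the semigroup $P_s$ and the generator
$$L=\tfrac y2\partial_x^2+\left(\mu-\tfrac y2\right)\partial_x+\rho\xi y\,\partial_x\partial_y+\tfrac{\xi^2y}2\partial_y^2+\kappa(\theta-y)\partial_y .$$
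All values are expressed in money of time $T$, and $s=T-t$ is the remaining time. We write $c_k(x)=(e^x-e^k)^+$ for a call payoff. The barrier option has the value
$$V(s,x,y)=E^{x,y}\big[(e^{X_s}-K)^+;\ \tau>s\big]\quad(x<0),\qquad V=0\quad(x\ge0).$$

DEFINITION 2.2. *A portfolio $\alpha$ consists of $\alpha_0$ bonds paying $1$ at time $T$ and finitely many positions $\alpha_i$ in calls with strikes $K_i>0$ and maturities $T_i\in(0,T]$. It is liquidated at $\tau\wedge T$, so its terminal value is*
$$\Pi_T(\alpha)=\alpha_0+\sum_{i\ge1}\alpha_ie^{r(T-T_i)}E\big[(S_{T_i}-K_i)^+\,\big|\,\mathcal F_{\tau\wedge T}\big].$$
*Its total position is $\|\alpha\|=\sum_{i\ge1}|\alpha_i|$. It is a "super-hedge" if $\Pi_T(\alpha)\ge C_{uo}$ almost surely, and its premium is then $\varepsilon(\alpha)=E[\Pi_T(\alpha)-C_{uo}]$.*

These are the strategies of [18, Definitions 2.2 and 2.3]. We do not require that calls expiring before $T$ have strikes above the barrier. The next statement is a standard consequence of [4, 5] and serves as a benchmark.

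PROPOSITION 2.3. *If $\rho=\mu=0$, then for large $N$ there is a super-hedge of four calls with maturity $T$, $\|\alpha\|\le e^N$ and $\varepsilon(\alpha)\le Ce^{-N}$.*

*Proof.* Let $f(x)=(e^x-K)^+$ for $x\le0$. Let $f$ decrease to zero on $[0,\eta]$, linearly in $e^x$, and put $f(x)=-e^{x-\eta}f(2\eta-x)$ for $x>\eta$. This payoff consists of calls with strikes $K,1,e^{2\eta},e^{2\eta}/K$ and total position at most $C/\eta$.

Put-call symmetry states that $E^{0,y}F(X_s)=E^{0,y}[e^{X_s}F(-X_s)]$, so $P_sf(\eta,y)=0$. Below the level $\eta$, the portfolio therefore has the value of a claim which pays $f\ge0$ and knocks out at $\eta$. Hence it is a super-hedge with premium at most $Q(0\le\max_{t\le T}X_t<\eta)$. This is $O(\eta)$, because the no-touch probability is smooth in $X_0$. Take $\eta=Ce^{-N}$. □

**2.2. Estimates for Standard Options.** For $0\le\operatorname{Re}w\le1$ one has $E^{0,y}e^{wX_s}=e^{A+yB}$, where (see [14])
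$$\partial_sB=\tfrac{\xi^2}2B^2+(\rho\xi w-\kappa)B+\tfrac{w^2-w}2,\quad B(0)=0,\qquad A=\mu ws+\kappa\theta\int_0^sB. \tag{2.1}$$
The expectation is bounded in $y$, so $\operatorname{Re}B\le0$. We write $u=\operatorname{Im}w$.

LEMMA 2.4. *For $0\le s\le T$ we have $|B|\le Cs|w^2-w|$ and $\operatorname{Re}A\le C-c|u|s$. If $|u|\ge1$, then*
$$c\,(u^2s\wedge|u|)\le-\operatorname{Re}B\le|B|\le C\,(u^2s\wedge|u|). \tag{2.2}$$

*Proof.* Put $R=-\operatorname{Re}B\ge0$. Equation (2.1) gives
$$\partial_s|B|\le\left(C-\tfrac{\xi^2}2R\right)|B|+\tfrac12|w^2-w|,\qquad \partial_sR\ge\tfrac{1-\rho^2}2u^2-CR-\tfrac{\xi^2}2R^2,$$
where we completed the square in $\operatorname{Im}B$ for the second inequality. The first one yields $|B|\le Cs|w^2-w|$.

Let $|u|\ge1$. Then $\partial_sR\ge cu^2$ whenever $R\le c|u|$, which proves the left part of (2.2). For $s\ge1/|u|$ we now have $\partial_s|B|\le(C-c|u|)|B|+Cu^2$, and hence $|B|\le C|u|$. Integrating (2.2) gives the bound on $A$. □

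Call prices can therefore be continued to complex variances, uniformly in strike and maturity.

LEMMA 2.5. *There is $\vartheta\in(0,\frac14)$ with the following property. For $y_*\in(0,1]$, $s\in(0,T]$ and $k,x\in\mathbb R$, the functions $P_sc_k(x,\cdot)$ and $\partial_xP_sc_k(x,\cdot)$ extend holomorphically to the disc $|y-y_*|\le4\vartheta y_*$, where*
$$|P_sc_k|+\sqrt s\,|\partial_xP_sc_k|\le Ce^x .$$

*Proof.* Fourier inversion of $e^x\wedge e^k$ gives, as in [16],
$$P_sc_k(x,y)=e^{x+\mu s}-\frac1{2\pi}\int_{\mathbb R}\frac{e^{wx+(1-w)k+A+yB}}{w(1-w)}\,du,\qquad 0<\operatorname{Re}w<1. \tag{2.3}$$
Subtract the same formula for $y=0$, where the claimed bounds are obvious. This replaces $e^{yB}$ by $e^{yB}-1$. Since $|B|\le C|w^2-w|$, we may now let $\operatorname{Re}w\uparrow1$, so that $|e^{(1-w)k}|=1$.

For small $\vartheta$, (2.2) implies $\operatorname{Re}(yB)\le C$ on the disc. The integrand is then at most $Ce^xe^{-c|u|s}/(1+u^2)$ in modulus. Differentiation in $x$ multiplies it by $w$. Both bounds follow. □

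Near the barrier, the hedge suggested by put-call symmetry has the payoff
$$g^*(x)=(e^x-K)1_{\{x<0\}}+(Ke^x-1)1_{\{x>0\}}=\tfrac{1+K}2(e^x-1)-\tfrac{1-K}2(1+e^x)\operatorname{sgn}x .$$
The next lemma measures how far its value on the barrier is from zero.

LEMMA 2.6. *If $(\rho,\mu)\ne(0,0)$, there are $\nu\in\{1,2\}$ and $b\ne0$ such that*
$$P_sg^*(0,y)=b\,s^{\nu/2}y^{\nu/2-1}+O\big(s^{(\nu+1)/2}y^{-C}\big),\qquad 0<s\le T,\ 0<y\le2 .$$

*Proof.* We use an Edgeworth expansion and may assume that $s$ is small. For $j\in\{0,1\}$ let $w=j+iu$ and $\Lambda=A+yB-j\mu s$. Fourier inversion gives
$$d_j:=e^{-j\mu s}E^{0,y}[e^{jX_s}\operatorname{sgn}X_s]=\frac2\pi\int_0^\infty e^{\operatorname{Re}\Lambda}\sin(\operatorname{Im}\Lambda)\,\frac{du}u .$$
For $u>s^{-2/3}$, (2.2) gives $\operatorname{Re}\Lambda\le-cy\sqrt u$. This range contributes $O(s^2y^{-6})$.

For $u\le s^{-2/3}$ put $Z=(w^2-w)/2$ and $a=\rho\xi w-\kappa$. Iterating (2.1), starting from $B=O(|Z|s)$, we get
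$$B=Zs+\tfrac12aZs^2+\tfrac16(a^2Z+\xi^2Z^2)s^3+O\big(u(1+u)^4s^4\big).$$
The coefficients are real polynomials in $iu$. Separating even and odd powers yields
$$\operatorname{Re}\Lambda=-\tfrac12yu^2s+O\big(s(1+u^2s)^2\big),$$
$$\operatorname{Im}\Lambda=\big(\mu+(j-\tfrac12)y\big)us-\tfrac14\rho\xi yu^3s^2+O\big(us^2(1+u^2s)^2\big).$$
The first remainder is bounded in this range. Integration in the variable $u\sqrt s$ now gives
$$d_j=\sqrt{\tfrac{2s}{\pi y}}\Big(\mu-\tfrac{\rho\xi}4+(j-\tfrac12)y\Big)+O(s^{3/2}y^{-C}).$$
Consequently
$$P_sg^*(0,y)=-(1-K)\Big(\mu-\tfrac{\rho\xi}4\Big)\sqrt{\tfrac{2s}{\pi y}}+\tfrac{1+K}2\,\mu s+O(s^{3/2}y^{-C}).$$
If $\mu\neq\rho\xi/4$, take $\nu=1$. Otherwise $\mu\ne0$, and we take $\nu=2$. □

**3. The Lower Bound.** In Subsection 3.1 we show that a cheap super-hedge is close to the option even near the barrier and at small variances. Subsection 3.2 supplies two inequalities from approximation theory, and Subsection 3.3 analyzes the transform of the portfolio.

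**3.1. The Surplus near the Barrier.** Let $p(t,x,y)$ be the density of $(X_t,Y_t)$ on $\{\tau>t\}$. For $t>0$, $x<0$, $y>0$ it is a smooth solution of the forward equation. It is strictly positive by the support theorem and Harnack's inequality. The same holds for every starting point with $x<0<y$.

LEMMA 3.1. *There is $\gamma_0>0$ such that $p(t,x,y)\ge c\,(|x|\wedge y)^{\gamma_0}$ for $T/2\le t\le T$, $-1\le x<0$ and $0<y\le2$.*

*Proof.* Fix $\omega=\frac14\wedge\frac T{32}$. Consider a point with $d=|x|\wedge y<1$ and $y\le4$. Rescale space by $\omega d$ and time by $\omega^2d^2/y$. On the rescaled ball of radius $2$ the forward equation is uniformly parabolic with bounded coefficients, independently of the point. Harnack's inequality gives
$$p(t,x,y)\ge c\,p(t-\omega^2d^2/y,\ x-\omega d,\ y+\omega d),\qquad t\ge T/4 .$$
Each such step multiplies $d$ by $1+\omega$, so $d\ge1$ is reached after $O(1+\log(1/d))$ steps. The increments $\omega d$ sum to at most $2$. Since $d\le y$, the time lags sum to at most $2\omega<T/4$. The chain thus ends in $[T/4,T]\times[-3,-1]\times[1,4]$, where $p\ge c$. □

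LEMMA 3.2. *Let $\alpha$ be a super-hedge with $\varepsilon(\alpha)\le1$ and maturities $T-s_j$, where $0=s_1<\dots<s_m<T$. Let $g_j(x)$ be the payoff of its calls with maturity $T-s_j$, in money of time $T$. After adding to each $g_j$ a constant of modulus at most $C(1+\|\alpha\|)$, the function $U(s,\cdot)=\sum_{s_j<s}P_{s-s_j}g_j$ satisfies*
$$\int_0^\infty\!\!\int_{-\infty}^0|U-V|(s,x,y)\,p(T-s,x,y)\,dx\,dy\le\varepsilon(\alpha)\qquad\text{for almost all }s\in(0,T).$$

*Proof.* The martingale $Z_t=E[\Pi_T-C_{uo}|\mathcal F_t]$ is non-negative with mean $\varepsilon(\alpha)$. Put $s_{m+1}=T$, and let $s\in(s_j,s_{j+1})$, $t=T-s$ and $t'=T-s_{j+1}$. On $\{\tau>t\}$ we have
$$Z_t=\Gamma_j+(U_0-V)(s,X_t,Y_t).$$
Here $U_0$ is the value of the calls still alive, and the $\mathcal F_{t'}$-measurable variable $\Gamma_j$ is $\alpha_0$ plus the payoffs already received.

Let $a_j$ be the essential infimum of $\Gamma_j$ on $\{\tau>t'\}$. The killed transition density from $t'$ to $t$ is positive, so $a_j+U_0-V\ge0$ for almost all $x<0<y$. Also $a_j+(U_0-V)(s,X_t,Y_t)\le Z_t$ on $\{\tau>t\}$. Adding $a_j-a_{j-1}$ to $g_j$, with $a_0=0$, gives the inequality.

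Finally, $0\le E\Pi_T\le2$ implies $|\alpha_0|\le C(1+\|\alpha\|)$. Before $\tau$ a call pays at most $1$, so the $a_j$ obey the same bound. □

**3.2. Two Inequalities.** The first inequality says that an exponential sum with few terms cannot stay small for long. Estimates of this type, and the method of proof, are known, see Kós [15] and Chen, Kane, Price and Song [7]. We include a crude version.

LEMMA 3.3. *If $f(t)=\sum_{j=1}^Na_je^{i\omega_jt}$ with real $\omega_j$, then $|f(0)|^2\le e^4\sum_{l=1}^{N^3}|f(l)|^2$.*

*Proof.* Let $\varrho=1-1/N$ and $G(\zeta)=(1-\zeta)\sum_{l<N^2}(\varrho\zeta)^l$. Then $G(0)=1$ and $G(1)=0$. On the unit circle,
$$|G|\le\tfrac2{1+\varrho}\big(1+\varrho^{N^2}\big)\le(1+1/N)^2 .$$
The polynomial $\prod_jG(\zeta e^{-i\omega_j})=\sum_{l\le N^3}p_l\zeta^l$ thus has $p_0=1$ and $\sum|p_l|^2\le e^4$. It vanishes at each $e^{i\omega_j}$, so $\sum_lp_lf(l)=0$. Apply the Cauchy-Schwarz inequality. □

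LEMMA 3.4. *If $f$ is holomorphic with $|f|\le M$ on $|\zeta|\le4$, then for $n\ge2$*
$$\max_{|\zeta|\le4/n^2}|f|\le Cn^2\Big(\int_{-1}^1|f|\,d\zeta+M4^{-n}\Big).$$

*Proof.* The Taylor polynomial $P$ of degree $n$ is within $M4^{-n}$ of $f$ on $|\zeta|\le1$. Markov's inequality implies $\|P\|_\infty\le Cn^2\int_{-1}^1|P|$ and $|P^{(l)}(0)|\le n^{2l}\|P\|_\infty$. Hence $|P(\zeta)|\le e^4\|P\|_\infty$ for $|\zeta|\le4/n^2$. □

**3.3. The Transform of a Cheap Portfolio.** Let $(\rho,\mu)\ne(0,0)$. Consider a super-hedge as in Lemma 3.2 with $m\le N$ and $\|\alpha\|\le e^N$. Put $f_1=g^*-g_1$ and $f_j=-g_j$ for $j>1$, and set
$$W(s,\cdot)=P_sg^*-U(s,\cdot)=\sum_{s_j<s}P_{s-s_j}f_j .$$
For a large constant $\ell$ define
$$z=N^\ell,\qquad\lambda=ze^{i\pi/4},\qquad\sigma=z^2N^{-10}.$$
To each variance $y_*\in[1/(101N^3),1]$ we attach the frequency
$$q=\sigma+\tfrac12y_*\lambda^2=\sigma+\tfrac i2y_*z^2 .$$
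Let $\chi(x)=\chi_1(zx)$, where $\chi_1$ is a fixed smooth function equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. The transform of the portfolio is
$$F(y_*)=\sum_{s_j<T/2}e^{-qs_j}\int_{\mathbb R}\chi(x)e^{-\lambda x}f_j(x)\,dx. \tag{3.1}$$
As a function of $y_*$, this is an exponential sum with at most $N$ real frequencies.

LEMMA 3.5. *Let $\ell$ be fixed and sufficiently large, and suppose $\varepsilon(\alpha)\le z^{-\gamma_0-6}$. Then, as $N\to\infty$ and uniformly in $\alpha$ and $y_*$,*
$$|F(y_*)|=(1+o(1))\,\frac{|b|\,\Gamma(1+\nu/2)\,2^{1+\nu/2}}{z^{\nu+1}}\cdot\frac1{y_*}.$$

*Proof.* In all factors $N^C$ below, $C$ is independent of $\ell$. Thus $N^C/z\to0$ once $\ell$ is large. A hat denotes the transform $\int_0^{T/2}e^{-qs}(\cdot)\,ds$. Put $I=[-2/z,-1/z]$ and
$$\beta(y)=b\,\Gamma(1+\tfrac\nu2)\,q^{-1-\nu/2}y^{\nu/2-1},\qquad\psi(x,y)=\beta(y)e^{x\sqrt{2q/y}},\qquad\beta_*=\beta(y_*).$$
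We have $q=(1+o(1))y_*\lambda^2/2$ and $cz^{-\nu-2}\le|\beta_*|\le N^Cz^{-\nu-2}$. It suffices to prove
$$F(y_*)=(1+o(1))\,J_*,\qquad J_*:=\lambda y_*\beta_*. \tag{3.2}$$

*Step 1: The boundary layer.* Let $H=P_sg^*-V$. We claim that
$$\hat H=\psi+O(N^Cz^{-\nu-3})\qquad\text{for }x\in I,\ |y-y_*|\le y_*/4,\ y\text{ real}. \tag{3.3}$$
Start the process at such a point $(x,y)$, and let $\tau'$ be its exit time from the rectangle $(\log K,0)\times(y_*/2,2y_*)$. On this rectangle $H$ is bounded and vanishes for $s=0$. Optional stopping therefore gives
$$\hat H(x,y)=E\Big[e^{-q\tau'}\int_0^{(T/2-\tau')^+}e^{-qs}H(s,X_{\tau'},Y_{\tau'})\,ds\Big].$$
On the event $G=\{X_{\tau'}=0,\ \tau'\le T/4\}$, Lemma 2.6 shows that the inner integral is $\beta(Y_{\tau'})+O(N^C\sigma^{-(\nu+3)/2})$.

To estimate the complement of $G$, consider
$$\Xi(x',y')=\cosh(c\sqrt\sigma(x'-x))+\cosh(c\sqrt\sigma(y'-y)).$$
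For small $c$ we have $L\Xi\le\sigma\Xi$ on the rectangle. Hence
$$E[e^{-\sigma\tau'};G^c]\le e^{-\sigma T/4}+Ce^{-cy_*\sqrt\sigma}=O(z^{-\nu-3}).$$
It follows that $\hat H(x,y)=E[e^{-q\tau'}\psi(X_{\tau'},Y_{\tau'})]+O(N^Cz^{-\nu-3})$.

Now $q\psi=\frac y2\partial_x^2\psi$, and every other term of $L$ contains at most one $x$-derivative. The root $\sqrt{2q/y}$ has modulus $O(z)$ and argument in $(0,\pi/4)$. Thus $(q-L)\psi=O(N^Cz^{-\nu-1})$ on the rectangle. By Dynkin's formula the last expectation differs from $\psi(x,y)$ by $O(N^Cz^{-\nu-1}/\sigma)$. This proves (3.3).

*Step 2: Complex variances.* We have $W=H-(U-V)$. Lemmas 3.1 and 3.2, the assumption on $\varepsilon(\alpha)$ and (3.3) give
$$z\int_I\int_{3y_*/4}^{5y_*/4}|\hat W-\psi|\,dy\,dx\le N^Cz^{-\nu-3}+Cz^{1+\gamma_0}\varepsilon(\alpha)\le N^Cz^{-\nu-3}.$$
Substitute $y=y_*(1+\vartheta\zeta)$ and put $n=N^2$ and $\varrho=n^{-2}$.

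The $f_j$ are combinations of $1$, $e^x$, calls and, for $j=1$, the digital $1_{\{x>0\}}=c_0'-c_0$. By Lemma 2.5, both $\hat W$ and $W(T/2,\cdot)$ are holomorphic on $|\zeta|\le4$. For large $N$ they are bounded there by $e^{2N}(1+e^x)$. For $x\in I$ we also have $|\psi|\le1$ on this disc.

Apply Lemma 3.4 to $\hat W-\psi$ for each $x\in I$. The term $e^{2N}4^{-n}$ is smaller than every negative power of $z$. Moreover $\psi=(1+o(1))\beta_*e^{\lambda x}$ for $x\in I$ and $|\zeta|\le4\varrho$. We obtain
$$z\int_I\ \max_{|\zeta|\le4\varrho}\big|e^{-\lambda x}\hat W-\beta_*\big|\,dx=o(|\beta_*|). \tag{3.4}$$

*Step 3: An equation in the variance.* In the sense of distributions on $\mathbb R\times(0,\infty)$, the backward equation gives
$$(q-L)\hat W=\sum_{s_j<T/2}e^{-qs_j}f_j-e^{-qT/2}W(T/2,\cdot).$$
We integrate against $\chi e^{-\lambda x}\,dx$, which is allowed because $\operatorname{Re}\lambda>1$. Write $J_i(y)=\int\chi^{(i)}e^{-\lambda x}\hat W\,dx$ for $i=0,1,2$, and let $L_\lambda$ be $L$ with $\partial_x$ replaced by $\lambda$. Integration by parts yields
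$$F(y_*)-(q-L_\lambda)J_0=J, \tag{3.5}$$
where
$$J=\left(\lambda y+\mu-\tfrac y2\right)J_1-\tfrac y2J_2+\rho\xi y\,\partial_yJ_1+e^{-qT/2}\int\chi e^{-\lambda x}W(T/2,\cdot)\,dx .$$
All terms are holomorphic, so (3.5) holds on $|\zeta|\le4$.

The functions $\chi'$ and $\chi''$ are supported in $I$, with integrals $1$ and $0$. By (3.4), $J_1=(1+o(1))\beta_*$ and $J_2=o(z|\beta_*|)$ on $|\zeta|\le4\varrho$. Cauchy's estimate gives $y\,\partial_yJ_1=O(n^2|\beta_*|)$ on $|\zeta|\le2\varrho$. The last term of $J$ is $O(e^{2N-\sigma T/2})$. Therefore
$$\max_{|\zeta|\le2\varrho}|J-J_*|=o(|J_*|). \tag{3.6}$$

*Step 4: Elimination of $J_0$.* The function $J_0$ involves the portfolio above the barrier, where we only know $|J_0|\le e^{2N}$. However, $q$ was chosen so that the largest part of $q-L_\lambda$ vanishes at $y_*$. With $\Lambda=\vartheta y_*\lambda^2/2$ we have
$$q-L_\lambda=-\Lambda(\zeta+\mathcal K),\qquad\mathcal K=-\frac\sigma\Lambda+\sum_{i=0}^2l_i(\zeta)\,\partial_\zeta^i .$$
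Here $\sigma/|\Lambda|=O(N^{-7})$, and the $l_i$ are affine with coefficients $O(N^C/z)$. For $v=\Lambda J_0$, equation (3.5) reads
$$F(y_*)-J_*+\zeta v=J-J_*-\mathcal Kv. \tag{3.7}$$

For a power series $f=\sum f_i\zeta^i$ put $|f|_j=\sum_{i\le j}|f_i|\varrho^i$. Then $|\partial_\zeta f|_j\le(j+1)\varrho^{-1}|f|_{j+1}$. Since $\varrho=N^{-4}$, we get for large $\ell$ and $N$
$$|\mathcal Kv|_{n+1}\le(CN^{-7}+N^C/z)\,|v|_{n+3}\le\varrho\,|v|_{n+3}.$$
Applying $|\cdot|_{n+1}$ to (3.7) gives
$$|F(y_*)-J_*|+\varrho|v|_n\le|J-J_*|_{n+1}+\varrho|v|_{n+3}.$$
By Cauchy's estimates, $|v|_{n+3}-|v|_n\le3z^2e^{2N}4^{-n}=o(|J_*|)$. By the same estimates and (3.6), $|J-J_*|_{n+1}=o(|J_*|)$. This proves (3.2). □

We can now compare this decay with Lemma 3.3.

THEOREM 3.6. *Let Assumption 2.1 hold with $(\rho,\mu)\ne(0,0)$. There are $c,\gamma>0$ such that, for all $N\ge1$, every super-hedge with at most $N$ distinct maturities and $\|\alpha\|\le e^N$ satisfies*
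$$\varepsilon(\alpha)\ge cN^{-\gamma}.$$

*Proof.* The admissible set grows with $N$. We may therefore assume that $N$ is large and that $T$ is counted among the maturities. Suppose $\varepsilon(\alpha)\le N^{-\ell(\gamma_0+6)}$, and put
$$f(t)=F\Big(\frac{1+100t}{101N^3}\Big).$$
Lemma 3.5 shows that $f(0)\ne0$ and that $|f(l)|=(1+o(1))|f(0)|/(1+100l)$, uniformly for $1\le l\le N^3$. Lemma 3.3 then implies
$$1\le(1+o(1))\,e^4\,10^{-4}\,\frac{\pi^2}6,$$
which is false for large $N$. The theorem follows with $\gamma=\ell(\gamma_0+6)$. □

A robust portfolio in the sense of [18, Definition 3.1] is in particular a super-hedge for the initial parameters, so Theorem 3.6 applies to it. For the data of [18, Section 4] we have $\mu-\rho\xi/4=0.055$, which is the case $\nu=1$. The theorem does not cover the variant in [18, Subsection 4.2], which confines the variance to a fixed interval and gives up almost sure super-replication.

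Any trading cost makes the position limit unnecessary.

COROLLARY 3.7. *Under the assumptions of Theorem 3.6, let each call carry an extra cost $\delta\in(0,1)$ per unit bought or sold. Then every super-hedge with at most $N$ maturities satisfies*
$$\varepsilon(\alpha)+\delta\|\alpha\|\ge c\,(N+\log(1/\delta))^{-\gamma}.$$

*Proof.* If $\|\alpha\|>1/\delta$, the left side exceeds $1$. Otherwise apply Theorem 3.6 with $N+\lceil\log(1/\delta)\rceil$ in place of $N$. □

For $\rho=\mu=0$, Proposition 2.3 makes the same quantity $O(\sqrt\delta)$ with a single maturity.

**4. Portfolios with Polynomially Small Premium.** We now show that Theorem 3.6 cannot be improved beyond the value of its exponent. We first hedge with claims that are polynomials in the variance and then replace these claims by calls.

Throughout this section $\eta>0$ is small, and a quantity is called *polynomial* if it is at most $\eta^{-C}$. We fix a probability density $\varphi(x)$ supported in $[\eta,2\eta]$ with $|\varphi^{(l)}|\le(C/\eta)^{l+1}(l!)^2$ for all $l$. The usual exponential bump has this property. Let $g_\eta(x)$ equal $(e^x-K)^+$ for $x\le2\eta$, decrease linearly in $e^x$ to zero on $[2\eta,3\eta]$, and vanish afterwards. This payoff consists of three calls.

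**4.1. Claims on the Variance.** As in [2], we represent the barrier option through its derivative at the barrier.

LEMMA 4.1. *There are polynomially many times $s_j\in[\eta^4,T)$, an integer $1\le d\le\eta^{-C}$, and polynomials $\pi_j(y)$ of degree at most $d$ with coefficients bounded by $\eta^{-Cd}$, such that*
$$U_\eta(s,\cdot)=\eta+P_sg_\eta-\sum_{s_j<s}P_{s-s_j}(\varphi\pi_j)$$
*is non-negative for $0<s\le T$, $y>0$, and $U_\eta(T,X_0,Y_0)\le EC_{uo}+C\eta$.*

*Proof.* Put $\Phi(s,y)=-\frac y2\partial_xV(s,0-,y)\ge0$. Around $(s,0,y)$ rescale space by $\varrho=c\min\{y,\sqrt{sy},1\}$ and time by $\varrho^2/y$. The Schauder estimates bound each derivative of the rescaled $V$. Hence $\Phi\le C(1+y)s^{-1/2}$ for $s\le T$, and each derivative of $\Phi$ is bounded by a polynomial in $1/s$, $1/y$ and $y$.

The convolution $V*\varphi$ in $x$ solves $(\partial_s-L)(V*\varphi)=-\varphi\Phi$. It is bounded, and $Y$ stays positive. With $g=V(0,\cdot)$, Itô's formula therefore gives
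$$0\le(V*\varphi)(s,\cdot)=P_s(g*\varphi)-\int_0^sP_{s-s'}\big(\varphi\,\Phi(s',\cdot)\big)\,ds'. \tag{4.1}$$
At $(T,X_0,Y_0)$ this equals $EC_{uo}+O(\eta)$. We change the right side in four ways. Each change preserves non-negativity and costs $O(\eta)$.

(i) Replace $g*\varphi$ by $g_\eta$. We have $0\le g_\eta-g*\varphi\le C\eta+C1_{[0,3\eta]}$, and $X_T$ has a bounded density by Lemma 2.4.

(ii) Using smooth cutoffs, replace $\Phi$ by a function $0\le\Psi\le\Phi$. It equals $\Phi$ for $s\ge2\eta^4$, $2\eta^4\le y\le\eta^{-4}$, and it vanishes unless $s\ge\eta^4$, $\eta^4\le y\le2\eta^{-4}$. Its derivatives up to order two have polynomial bounds. Uniformly in $t\le T$, the variance $Y_t$ has an exponential moment. Its Laplace transform and Feller's condition also give $Q(Y_t<y)\le e\,Ee^{-Y_t/y}\le Cy$. Thus $\int_0^TE(\Phi-\Psi)(T-t,Y_t)\,dt\le C\eta^2$, while $\varphi\le C/\eta$.

(iii) Replace the integral by its Riemann sum with nodes $s_j=j\Delta<s$, and add the constant $\eta$. The integrand and its derivative $P_{s-s'}(\partial_{s'}-L)(\varphi\Psi)$ have uniform polynomial bounds. So the error is at most $\eta$ for some polynomial $1/\Delta$. Nodes below $\eta^4$ contribute nothing and are dropped.

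(iv) Replace each $\Psi(s_j,\cdot)$ by a polynomial minorant. Let $A_0\le\eta^{-C}$ bound the functions $v\mapsto\Psi(s_j,v^2)$ and their Lipschitz constants. Choose $C_0\ge1$ with $EY_t^d\le(C_0d)^d$ for all $d\ge1$ and $t\le T$, and put $R=8C_0d$. Apply Jackson's theorem on $[-\sqrt R,\sqrt R]$ and take even parts. This gives polynomials $\tilde\pi_j(y)$ of degree $d$ within $e_d=CA_0/\sqrt d$ of $\Psi(s_j,\cdot)$ on $[0,R]$.

For large $d$ we have $e_d\le A_0$, and Chebyshev's bound gives $|\tilde\pi_j(y)|\le2A_0(4y/R)^d$ for $y\ge R$. Hence $\bar\pi_j=\tilde\pi_j-e_d-2A_0(4y/R)^d$ satisfies
$$0\le\Psi(s_j,y)-\bar\pi_j(y)\le2e_d+5A_0(4y/R)^d,\qquad y\ge0 .$$
At $y=Y_t$ the right side has mean at most $2e_d+5A_02^{-d}$, which is below $\eta^2$ for some polynomial $d$.

Put $\pi_j=\Delta\bar\pi_j$. The bound on the coefficients follows from Markov's inequality on $[0,R]$. □

**4.2. Replacing the Claims by Calls.** Dupire's formula [11] expresses a claim that is linear in the variance as a calendar spread. Because Heston's model is a polynomial process [8], this step can be iterated.

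THEOREM 4.2. *Let Assumption 2.1 hold. There are $C,\gamma'>0$ such that for all large $N$ some super-hedge with at most $N$ calls and $\|\alpha\|\le e^N$ satisfies*
$$\varepsilon(\alpha)\le CN^{-\gamma'}.$$
*Apart from one call with strike $K$ and maturity $T$, all its strikes lie above the barrier.*

*Proof.* We start from Lemma 4.1 and put $\bar y=d^3\eta^{-5}$. In Steps 1 to 3 all values are taken at points with $x\le0$ and $0<y\le\bar y$.

For $w=1+\omega$ and $B(0)=\omega$, the solution of (2.1) is $O(\omega)$ on $[0,T]$, since it vanishes for $\omega=0$. The associated exponential is a positive local martingale. So there is a fixed $\omega_0>0$ such that for $0\le\omega\le\omega_0$, $x\le0$ and $s\le T$,
$$E^{x,y}e^{X_s+\omega(X_s+Y_s)}\le Ce^{C\omega y},\qquad P_sc_k(x,y)\le Ce^{C\omega y-\omega k}. \tag{4.2}$$

*Step 1: Powers of the generator.* Let $\mathcal D=\frac12(\partial_x^2-\partial_x)$. On smooth functions vanishing for $x\le\eta$ it has the inverse
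$$\mathcal D^{-1}g(x)=2\int_\eta^\infty c_k(x)\,e^{-k}g(k)\,dk, \tag{4.3}$$
which commutes with $\partial_x$. Furthermore
$$L(y^ig)=y^{i+1}\mathcal Dg+y^i\big((\mu+i\rho\xi)g'-i\kappa g\big)+i\left(\kappa\theta+\tfrac{\xi^2}2(i-1)\right)y^{i-1}g$$
for every integer $i\ge0$. By induction on the degree,
$$\varphi\pi_j=\sum_{i=0}^dL^ig_{ij},$$
where $g_{ij}(x)$ results from applying a polynomial in $\partial_x$ and $\mathcal D^{-1}$ to $\varphi$. This polynomial has degree at most $d$ in each variable. Each induction step multiplies the absolute sum of its coefficients by at most $Cd^2$.

The operator $\mathcal D^{-1}$ increases $\sup e^{-(1+1/\bar y)x}|g(x)|$ by a factor of at most $2\bar y$. Also $y^i\le i!\,\bar y^ie^{y/\bar y}$. With the bounds on $\varphi^{(l)}$ we obtain a number $\Theta=\eta^{-Cd}$ such that
$$|\mathcal Dg_{ij}|+|L^lg_{ij}|\le\Theta\,e^{x+(x+y)/\bar y}\,1_{\{x\ge\eta\}},\qquad0\le l\le d+1, \tag{4.4}$$
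on all of $\mathbb R\times[0,\infty)$.

*Step 2: Calendar spreads.* Let $G(t)=1_{\{t>0\}}P_tg_{ij}(x,y)$. By (4.2), (4.4) and Dynkin's formula, $G^{(l)}(t)=P_tL^lg_{ij}(x,y)$ for $t>0$ and $l\le d+1$. These derivatives are bounded by $C\Theta$, and they tend to zero as $t\downarrow0$ because $x\le0$. So $G$ is of class $C^{d+1}$ across $t=0$. For $t+ih\le T$ it follows that
$$G^{(i)}(t)=h^{-i}\sum_{l=0}^i(-1)^{i-l}\binom ilG(t+lh)+O(dh\Theta).$$
Take $h=\Theta^{-2}$ and $t=s-s_j$. Each claim $L^ig_{ij}$ is thereby replaced by multiples of $g_{ij}$ with maturities $T-s_j+lh$. After enlarging the constant in $\Theta$, the total error is at most $\eta$, and all these maturities are at most $T-\eta^4/2$.

*Step 3: Finitely many strikes.* By (4.3) and (4.4), $g_{ij}$ is an integral of calls $c_k$, $k\ge\eta$, with density at most $2\Theta e^{k/\bar y}$ in modulus. By (4.2) with $\omega=2/\bar y$, discarding all $k>\bar k$ changes its value by at most $C\Theta\bar ye^{-\bar k/\bar y}$. The weights in Step 2 are at most $(2/h)^d$. Hence $\bar k=Cd\,\bar y\log\Theta$ makes the total error at most $\eta$.

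We are left with polynomially many maturities, each carrying a signed measure of calls on $[\eta,\bar k]$. Their total variation is at most $M=\eta^{-Cd^2}$. Put $\mathcal L=\log(M/\eta)$, $w_0=1+\mathcal L/\eta$ and $t_0=c/(w_0^2\bar y)$. The numbers $\bar k$, $\mathcal L$ and $1/t_0$ are polynomial.

Cut $[\eta,\bar k]$ into polynomially many intervals of length at most $ct_0$, and let $n=\lceil2(\bar k+\mathcal L)\rceil$. On each interval, replace the positive and the negative part of each measure by at most $n+1$ positive atoms with the same moments of order $0,\dots,n$. This is possible by Carathéodory's theorem and does not increase the total variation. The error depends on the remaining lifetime $t$ of the calls.

If $t\le t_0$, then (2.1) with $w=w_0$ gives $B\le w_0^2t$. Hence
$$P_tc_k\le e^{-(w_0-1)\eta}E^{0,y}e^{w_0X_t}\le C\eta/M.$$

If $t>t_0$, we use (2.3) with $\operatorname{Re}w=\frac12$ and the bound on $\operatorname{Re}A$ in Lemma 2.4. They show that $k\mapsto P_tc_k$ is holomorphic in a strip of width comparable to $t_0$, and bounded by $Ce^{\bar k}$ near $[\eta,\bar k]$. If the intervals are short enough, this function is within $Ce^{\bar k}2^{-n}\le C\eta/M$ of a polynomial of degree $n$ on each of them.

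In both cases the total error is $O(\eta)$. We now have polynomially many calls. After adding $C\eta$ bonds, their value lies between $U_\eta$ and $U_\eta+C\eta$ for all $s\in(0,T]$, $x\le0$ and $y\le\bar y$.

*Step 4: Large variances.* Consider a barrier hit with $y>\bar y$. If $s\le\eta^4/2$, only the bonds and the payoff $g_\eta\ge0$ remain, so the value is non-negative. Otherwise it is at least $-CM$.

Put $k_*=\mathcal L/\omega_0=O(d^2\log(1/\eta))$. For $w=\frac12$, equation (2.1) gives $B\le-cs$. Since $e^x\wedge e^{k_*}\le e^{(x+k_*)/2}$ and $sy\ge d^3/(2\eta)$, we get
$$P_sc_{k_*}(0,y)\ge e^{\mu s}-Ce^{k_*/2-csy}\ge c .$$
A position of $CM$ calls $c_{k_*}$ with maturity $T$ therefore removes the deficit. By (4.2) it costs at most $CMe^{-\omega_0k_*}=C\eta$.

The resulting portfolio has non-negative value at every barrier hit. Without a hit, all calls with strikes above the barrier expire worthless, and the portfolio pays at least $(S_T-K)^+$. It is thus a super-hedge with premium $O(\eta)$. Both its number of calls and $\log\|\alpha\|$ are at most $\eta^{-C}$. Choose $\eta=N^{-1/C}$. □

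**5. Conclusions.** Under Assumption 2.1, with $N$ calls expiring by time $T$ and total position at most $e^N$, the optimal premium behaves in one of two ways. It is exponentially small if correlation and carry both vanish. In every other case it lies between two negative powers of $N$, and unlimited strikes at $N$ maturities do not change this. The portfolios of Theorem 4.2 satisfy [18, Assumption 2.5], so the same alternative holds for the non-robust semi-infinite program of Maruhn and Sachs when its instruments may be chosen freely.

The obstruction comes from barrier hits shortly before expiry, across a wide range of small variances. The results are asymptotic and give no numerical bound for a particular list of ten calls. We have not determined the optimal exponent, and we do not know whether Theorem 3.6 holds with no restriction on the positions. The upper bound is proved only for fixed model parameters.
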